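# Short proofs for belief merging within fragments of propositional logic

Claude

*Autonomous unpublished manuscript*

## Abstract

Creignou, Papini, Rümmele and Woltran introduced refinements, which adapt a merging operator to a fragment of propositional logic. For fragments defined by a closure property on models, their central result describes all refinements in terms of mappings on sets of models. We prove it by a single chain of equivalences, and deduce that refinements preserve the postulates (IC0)–(IC3). We then give a new proof of their impossibility result: for any counting distance, aggregated by sum or GMax, every Horn or Krom refinement violates both (IC6) and (IC8). One instance with five interpretations covers both postulates, both fragments and both aggregation functions. It needs an alphabet of at least three atoms, and the statement is false over smaller alphabets.

## Introduction

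A merging operator combines several belief bases, which may conflict, into one base that respects an integrity constraint. The standard rationality requirements are the IC postulates (Konieczny and Pino Pérez 2002), and the standard examples minimize an aggregated distance to the bases (Konieczny, Lang, and Marquis 2004). These operators need not stay within the language of their input. For instance, merging Horn bases may give a result that no Horn formula expresses.

Refinements repair such results and leave the others alone. They were introduced for revision by Creignou, Papini, Pichler, and Woltran (2014), and extended to merging by Creignou, Papini, Rümmele, and Woltran (2014), a paper we call CPRW. Creignou, Ktari, and Papini (2018) generalized them to other change operators, with a focus on update. In a different direction, Haret, Rümmele, and Woltran (2015) constructed a Horn merging operator that satisfies all the postulates.

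This note reproves the three results of CPRW that concern *all* refinements of an operator.

- **The characterization** (CPRW, Proposition 2), which is the main theorem. For a characterizable fragment, the refinements are exactly the operators induced by β-mappings. The original proof treats the two inclusions separately. For the second, it defines a mapping by four cases and verifies its properties by going through those cases. We also read the mapping off the operator, but a single lemma makes each step reversible, and a single default value removes the case analysis.
- **Preservation of (IC0)–(IC3)** in characterizable fragments (CPRW, Proposition 3). This follows as in CPRW and is included for completeness.
- **Failure of (IC6) and (IC8)** for Horn and Krom refinements of the sum and GMax operators with a counting distance, over at least three atoms (CPRW, Proposition 13). There are eight combinations of postulate, fragment and aggregation function. CPRW write out one, by listing the possible values of the refinement and choosing a second profile for each. We prove all eight with one argument, which does not list these values or distinguish between distances.

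Numbering and comparisons refer to the arXiv version of CPRW; we have not compared our proofs with those of its 2016 journal version. We do not treat the results on (IC4), (IC5) and (IC7), which concern particular kinds of refinement.

Our tools have earlier sources. Lemma 1 is the usual correspondence between theories and closed sets. It is familiar from Horn approximation (Dechter and Pearl 1992; Selman and Kautz 1996) and implicit in CPRW. Testing an operator on formulas with two models is a device of Katsuno and Mendelzon (1991), and CPRW use such bases for (IC6). Repeating a base until it prevails is the idea behind the majority postulate (see Konieczny and Pino Pérez 2002).

## Preliminaries

**Propositional Logic.** Let $\mathcal L$ be the propositional language over a finite alphabet $\mathcal U$. Interpretations are subsets of $\mathcal U$, also viewed as bit-vectors, and $\mathrm{Mod}(\varphi)$ is the set of models of $\varphi$. A *base* is a finite set of formulas, identified with its conjunction. A *profile* is a non-empty finite multiset of consistent bases, and $\sqcup$ is multiset union. For a profile $E$, let $\mathcal Mod(E)$ be the multiset of the model sets of its bases. We write $E_1\equiv E_2$ if $\mathcal Mod(E_1)=\mathcal Mod(E_2)$.

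For $\mathcal L'\subseteq\mathcal L$, let $\mathcal K_{\mathcal L'}$ and $\mathcal E_{\mathcal L'}$ be the sets of bases and profiles over $\mathcal L'$, and let $T_{\mathcal L'}(K)=\{\varphi\in\mathcal L' : K\models\varphi\}$.

**Characterizable Fragments.** Let $\beta$ be a symmetric Boolean function with $\beta(x,\dots,x)=x$, applied to interpretations coordinate by coordinate. A set of interpretations is *closed* if it is closed under $\beta$. The least closed superset of $M$ is written $\mathrm{Cl}(M)$. Note that $\mathrm{Cl}(\emptyset)=\emptyset$.

**Definition 1.** A set $\mathcal L'\subseteq\mathcal L$ is a *β-fragment* if it is closed under conjunction and the model sets of its formulas are exactly the closed sets. It is *characterizable* if it is a β-fragment for some $\beta$.

Thus the closed sets and the operator $\mathrm{Cl}$ depend only on $\mathcal L'$, and not on the choice of $\beta$.

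The fragment $\mathcal L_{Horn}$ consists of the conjunctions of clauses with at most one positive literal, and $\mathcal L_{Krom}$ of the conjunctions of clauses with at most two literals. They are β-fragments for binary conjunction and for ternary majority $\mathrm{maj}_3$, respectively (see Schaefer 1978).

**Logical Merging Operators.** A *merging operator* $\Delta$ assigns a base $\Delta_\mu(E)$ to each profile $E$ and formula $\mu$. Outputs are considered up to logical equivalence. We need six of the IC postulates.

- (IC0) $\Delta_\mu(E)\models\mu$.
- (IC1) If $\mu$ is consistent, so is $\Delta_\mu(E)$.
- (IC2) If $\bigwedge E\wedge\mu$ is consistent, then $\Delta_\mu(E)\equiv\bigwedge E\wedge\mu$.
- (IC3) If $E_1\equiv E_2$ and $\mu_1\equiv\mu_2$, then $\Delta_{\mu_1}(E_1)\equiv\Delta_{\mu_2}(E_2)$.
- (IC6) If $\Delta_\mu(E_1)\wedge\Delta_\mu(E_2)$ is consistent, then $\Delta_\mu(E_1\sqcup E_2)\models\Delta_\mu(E_1)\wedge\Delta_\mu(E_2)$.
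- (IC8) If $\Delta_{\mu_1}(E)\wedge\mu_2$ is consistent, then $\Delta_{\mu_1\wedge\mu_2}(E)\models\Delta_{\mu_1}(E)$.

A postulate holds *in $\mathcal L'$* if it holds for all profiles and constraints over $\mathcal L'$.

**Definition 2.** A *counting distance* is a function $d(x,y)=g(|x\mathbin{\triangle}y|)$, where $\triangle$ is symmetric difference and $g\colon\mathbb N\to\mathbb R_{\ge0}$ is nondecreasing and vanishes exactly at $0$.

Put $d(x,K)=\min_{y\in\mathrm{Mod}(K)}d(x,y)$. A profile $E=\{K_1,\dots,K_n\}$ gives each interpretation $x$ the vector $(d(x,K_1),\dots,d(x,K_n))$. Among the models of $\mu$, the operator $\Delta^{d,\Sigma}$ selects those whose vector has the least sum. The operator $\Delta^{d,\mathrm{GMax}}$ selects those whose vector, sorted in decreasing order, is lexicographically least.

## Refined Operators

Fix a merging operator $\Delta$ and a β-fragment $\mathcal L'$. The two notions to be compared are those of CPRW (Definitions 5, 7 and 8).

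**Definition 3.** An operator $\Delta^\star\colon\mathcal E_{\mathcal L'}\times\mathcal L'\to\mathcal K_{\mathcal L'}$ is a *Δ-refinement for $\mathcal L'$* if the following hold for all inputs over $\mathcal L'$.

- *Consistency:* $\Delta^\star_\mu(E)$ is consistent exactly when $\Delta_\mu(E)$ is.
- *Equivalence:* $E_1\equiv E_2$ and $\Delta_{\mu_1}(E_1)\equiv\Delta_{\mu_2}(E_2)$ imply $\Delta^\star_{\mu_1}(E_1)\equiv\Delta^\star_{\mu_2}(E_2)$.
- *Containment:* $T_{\mathcal L'}(\Delta_\mu(E))\subseteq T_{\mathcal L'}(\Delta^\star_\mu(E))$.
- *Invariance:* if $\Delta_\mu(E)$ is equivalent to a formula of $\mathcal L'$, then $T_{\mathcal L'}(\Delta^\star_\mu(E))\subseteq T_{\mathcal L'}(\Delta_\mu(E))$.

**Definition 4.** Let $M$ and $N$ be sets of interpretations. Call $N$ *admissible for $M$* if

1. $N$ is closed,
2. $N\subseteq\mathrm{Cl}(M)$,
3. $N=M$ whenever $M$ is closed, and
4. $N\neq\emptyset$ whenever $M\ne\emptyset$.

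A *β-mapping* $f$ assigns to each set $M$ of interpretations, and each multiset $\mathcal X$ of such sets, a set $f(M,\mathcal X)$ admissible for $M$. It induces the operator $\Delta^f\colon\mathcal E_{\mathcal L'}\times\mathcal L'\to\mathcal K_{\mathcal L'}$ given by
$$\mathrm{Mod}(\Delta^f_\mu(E))=f\big(\mathrm{Mod}(\Delta_\mu(E)),\ \mathcal Mod(E)\big).$$
The class of these operators is denoted by $[\Delta,\mathcal L']$.

CPRW let $\beta$ range over all functions for which $\mathcal L'$ is a β-fragment. This gives the same class, since admissibility refers only to the closed sets.

**Lemma 1.** *For all bases $K$ and $K'$,*
$$T_{\mathcal L'}(K)\subseteq T_{\mathcal L'}(K')\iff \mathrm{Mod}(K')\subseteq\mathrm{Cl}(\mathrm{Mod}(K)).$$

*Proof.* By Definition 1, the left side says that every closed superset of $\mathrm{Mod}(K)$ includes $\mathrm{Mod}(K')$. The right side says that the least one does. ∎

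We can now prove the main theorem. CPRW state it for operators they call basic, but no assumption on $\Delta$ is needed.

**Proposition 1.** *For every merging operator $\Delta$ and every characterizable fragment $\mathcal L'$, the Δ-refinements for $\mathcal L'$ are exactly the members of $[\Delta,\mathcal L']$.*

*Proof.* Take any operator $\Delta^\star\colon\mathcal E_{\mathcal L'}\times\mathcal L'\to\mathcal K_{\mathcal L'}$. For an input $(E,\mu)$, write
$$M=\mathrm{Mod}(\Delta_\mu(E)),\qquad \mathcal X=\mathcal Mod(E),\qquad N=\mathrm{Mod}(\Delta^\star_\mu(E)).$$
The set $N$ is closed, which is condition 1. By Lemma 1, containment says that $N\subseteq\mathrm{Cl}(M)$, which is condition 2. By the same lemma, invariance says that $M\subseteq\mathrm{Cl}(N)=N$ whenever $M$ is closed. Given condition 2, this is equivalent to condition 3, and consistency is equivalent to condition 4, because $\mathrm{Cl}(\emptyset)=\emptyset$. Finally, equivalence says that $N$ depends only on $(M,\mathcal X)$.

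So $\Delta^\star$ is a refinement if and only if $(M,\mathcal X)\mapsto N$ is a well-defined partial function with admissible values. Such partial functions are exactly the restrictions of β-mappings, since $\mathrm{Cl}(M)$ is always admissible for $M$ and can supply every missing value. Hence $\Delta^\star$ is a refinement if and only if $\Delta^\star=\Delta^f$ for some β-mapping $f$. ∎

## IC Postulates

We keep the notation $M=\mathrm{Mod}(\Delta_\mu(E))$ and $N=\mathrm{Mod}(\Delta^\star_\mu(E))$. If $\Delta^\star$ is a refinement, then $N$ is admissible for $M$ by Proposition 1.

**Proposition 2.** *If $\Delta$ satisfies (IC0)–(IC3) and $\mathcal L'$ is characterizable, then every Δ-refinement for $\mathcal L'$ satisfies (IC0)–(IC3) in $\mathcal L'$.*

*Proof.* The set $\mathrm{Mod}(\mu)$ is a closed superset of $M$, so $N\subseteq\mathrm{Cl}(M)\subseteq\mathrm{Mod}(\mu)$. This is (IC0). Under the premise of (IC2), the set $M=\mathrm{Mod}(\bigwedge E\wedge\mu)$ is closed, so $N=M$. Postulates (IC1) and (IC3) pass to $\Delta^\star$ by consistency and equivalence, respectively. ∎

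Two observations let us treat all cases of the impossibility result together. First, a falsified clause can be satisfied by flipping one atom. On a profile of clauses, all our operators therefore just count falsified clauses. Second, on such a profile (IC6) and (IC8) have a common consequence: a refinement cannot separate two tied models of the constraint that form a closed set.

**Proposition 3.** *Let $|\mathcal U|\ge3$, let $d$ be a counting distance, let $\Delta\in\{\Delta^{d,\Sigma},\Delta^{d,\mathrm{GMax}}\}$, and let $\mathcal L'\in\{\mathcal L_{Horn},\mathcal L_{Krom}\}$. Then every Δ-refinement for $\mathcal L'$ violates both (IC6) and (IC8) in $\mathcal L'$.*

*Proof.* Every nonzero distance is at least $g(1)$. Comparing sorted vectors entry by entry therefore gives the following rule, for both $\Sigma$ and GMax.

> $(*)$ A distance vector with exactly $k$ nonzero entries, all equal to $g(1)$, ties with every other such vector and is strictly better than every distance vector with more than $k$ nonzero entries.

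Take distinct atoms $a,b,c$. The following profile of five bases and the following constraint lie in both fragments:
$$E=\{a,\ b,\ c,\ \neg a\vee\neg b,\ \neg a\vee\neg b\},$$
$$\mu=(\neg c\vee a)\wedge(\neg c\vee b)\wedge\bigwedge_{p\in\mathcal U\setminus\{a,b,c\}}\neg p .$$
The table lists the models of $\mu$ and their distances to the bases, in units of $g(1)$.

| | $a$ | $b$ | $c$ | $\neg a\vee\neg b$ | $\neg a\vee\neg b$ | falsified bases |
|---|:-:|:-:|:-:|:-:|:-:|:-:|
| $\{a\}$ | 0 | 1 | 1 | 0 | 0 | 2 |
| $\{a,b,c\}$ | 0 | 0 | 0 | 1 | 1 | 2 |
| $\{b\}$ | 1 | 0 | 1 | 0 | 0 | 2 |
| $\emptyset$ | 1 | 1 | 1 | 0 | 0 | 3 |
| $\{a,b\}$ | 0 | 0 | 1 | 1 | 1 | 3 |

These models are covered by three tied pairs,
$$P_1=\{\{a\},\{a,b,c\}\},\qquad P_2=\{\{b\},\{a,b,c\}\},\qquad P_3=\{\emptyset,\{a,b\}\}.$$
Each pair is a chain under inclusion, so it is closed in both fragments. By $(*)$, we have $M=P_1\cup P_2$.

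The set $\mathrm{Cl}(M)$ contains exactly one member of $P_3$, and in particular $M$ is not closed:

- For Horn, it contains $\{a\}\cap\{b\}=\emptyset$. The Horn clause $\neg a\vee\neg b\vee c$ holds on $M$ and excludes $\{a,b\}$.
- For Krom, it contains $\mathrm{maj}_3(\{a\},\{b\},\{a,b,c\})=\{a,b\}$. The Krom clause $a\vee b$ holds on $M$ and excludes $\emptyset$.

Suppose that a refinement $\Delta^\star$ satisfies (IC6) or (IC8). We claim that *if $N$ meets one of the three pairs, then it includes that pair*.

Let $N$ meet the pair $P$. Choose $\varphi\in\mathcal L'$ with $\mathrm{Mod}(\varphi)=P$, and let $F=\{\varphi,\varphi\}$ be the profile with two copies of this base. Each of
$$\Delta_{\mu\wedge\varphi}(E),\qquad\Delta_\mu(F),\qquad\Delta_\mu(E\sqcup F)$$
has model set $P$. For the first, the members of $P$ are tied. For the second, they alone have distance zero. For the third, apply $(*)$: the members of $P$ are tied and falsify at most three bases, each at distance $g(1)$, while every other model of $\mu$ falsifies at least $2+2$ bases.

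Since $P$ is closed, $\Delta^\star$ also returns $P$ on these three inputs. Now (IC8) applied to $\mu$ and $\varphi$ gives $P\subseteq N$, and so does (IC6) applied to $E$ and $F$. This proves the claim.

By admissibility, $\emptyset\ne N\subseteq\mathrm{Cl}(M)\subseteq\mathrm{Mod}(\mu)$. As $\mathrm{Cl}(M)$ does not include $P_3$, the claim shows that $N$ misses $P_3$. So $N$ is a non-empty subset of $P_1\cup P_2$. These two pairs overlap, so the claim forces $N=P_1\cup P_2=M$. But $N$ is closed and $M$ is not, a contradiction. ∎

CPRW leave the size of the alphabet implicit. The next two remarks show that nothing is lost by our assumption on it.

**Remark 1.** Proposition 3 is false for $|\mathcal U|\le2$, because some refinement then satisfies (IC8). Since $\Delta$ selects minimal models, $\mathrm{Mod}(\Delta_{\mu\wedge\varphi}(E))=M\cap\mathrm{Mod}(\varphi)$ whenever the right side is non-empty. Hence every refinement satisfies those instances of (IC8) in which $M$ is closed.

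The only non-closed sets occur for Horn over two atoms $a,b$. They are $M_1=\{\{a\},\{b\}\}$ and $M_2=M_1\cup\{\{a,b\}\}$. Refine $M_1$ to $\{\{a\}\}$ and $M_2$ to $2^{\mathcal U}$. For $M=M_2$, the conclusion of (IC8) is trivial. For $M=M_1$, its premise makes $M\cap\mathrm{Mod}(\varphi)$ equal to $\{\{a\}\}$ or $M_1$, and both are refined to $\{\{a\}\}$.

**Remark 2.** For (IC6) in the Horn fragment two atoms suffice, as the example in CPRW shows for GMax. Our method gives this for both aggregation functions. Let $\mathcal U=\{a,b\}$, $E=\{a,b,\neg a\vee\neg b\}$ and $\mu=\top$, and assume (IC6).

The claim above holds, by the same argument, for the tied pairs $\{\{a\},\{a,b\}\}$ and $\{\{b\},\{a,b\}\}$. So the non-empty closed set $N$ contains $\emptyset$. With $F=\{\neg a\wedge\neg b\}$, postulate (IC6) then gives $\mathrm{Mod}(\Delta^\star_\mu(E\sqcup F))\subseteq\{\emptyset\}$. However, $\emptyset$, $\{a\}$ and $\{b\}$ are all models of $\Delta_\mu(E\sqcup F)$. Its model set is therefore closed and is left unchanged by $\Delta^\star$, a contradiction.

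## Conclusion

The characterization of refinements for characterizable fragments rests on two facts: inclusion between theories can be read off the closure, and the closure is always an admissible value. The failure of (IC6) and (IC8) in Proposition 3 has a single cause. Either postulate prevents the refinement from separating certain tied pairs, and this forces it to return a set outside the fragment.

The proof of Proposition 3 uses the aggregation function only through rule $(*)$. It therefore applies without change to every aggregation function that is symmetric and strictly increasing in each argument.

## References

Creignou, N.; Ktari, R.; and Papini, O. 2018. Belief update within propositional fragments. *Journal of Artificial Intelligence Research* 61:807–834.

Creignou, N.; Papini, O.; Pichler, R.; and Woltran, S. 2014. Belief revision within fragments of propositional logic. *Journal of Computer and System Sciences* 80(2):427–449.

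Creignou, N.; Papini, O.; Rümmele, S.; and Woltran, S. 2014. Belief merging within fragments of propositional logic. arXiv:1404.6445. Journal version: *ACM Transactions on Computational Logic* 17(3), 2016, doi:10.1145/2898436.

Dechter, R., and Pearl, J. 1992. Structure identification in relational data. *Artificial Intelligence* 58:237–270.

Haret, A.; Rümmele, S.; and Woltran, S. 2015. Merging in the Horn fragment. In *Proc. IJCAI 2015*, 3041–3047.

Katsuno, H., and Mendelzon, A. O. 1991. Propositional knowledge base revision and minimal change. *Artificial Intelligence* 52(3):263–294.

Konieczny, S.; Lang, J.; and Marquis, P. 2004. DA² merging operators. *Artificial Intelligence* 157:49–79.

Konieczny, S., and Pino Pérez, R. 2002. Merging information under constraints: A logical framework. *Journal of Logic and Computation* 12(5):773–808.

Schaefer, T. J. 1978. The complexity of satisfiability problems. In *Proc. STOC 1978*, 216–226.

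Selman, B., and Kautz, H. 1996. Knowledge compilation and theory approximation. *Journal of the ACM* 43(2):193–224.
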